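# Cyclic Seesaw Process Without Loss Evaluations: Exponential Lower Bounds for Any Master Program

Claude

*Autonomous unpublished manuscript*

**Abstract** The seesaw (or alternating minimization) process allows two software modules, each optimizing its own subvector, to be combined into a solver for the joint problem. A master program passes values between the modules and may extrapolate from their outputs. This paper asks how many module calls are needed when the master program sees the exact block minimizers but no loss values or gradients. We consider unconstrained, strongly convex losses with Lipschitz gradient, condition number at most $\kappa$, and two subvectors of dimension $d$. The goal is to divide the expected optimality gap by four. For absolute constants $c,C>0$, we prove that every master program, including randomized programs with unlimited memory, needs at least $(c\log\kappa/d)^{d-1}$ calls in the worst case when $d\ge2$ and $\kappa\ge d^{Cd}$. In particular, the complexity is at least exponential in $d$ already when $\log\kappa$ is of order $d\log d$. In contrast, $O(d^2\log\kappa)$ calls suffice if the loss can also be evaluated exactly. We further prove that, for large $\kappa$ and $d\ge C\log^4\kappa$, at least $c\kappa/\log^5\kappa$ calls are needed, so that the plain seesaw is optimal up to logarithms. Both lower bounds use a realization theorem that turns Lipschitz maps with a sufficient-decrease property into the modules of a jointly convex loss.

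**Keywords** Alternating optimization · Block coordinate optimization · Best response · Oracle complexity · Fixed-point acceleration · Lower bounds

## 1 Introduction

Many estimation problems are solved by splitting the parameters into two groups and optimizing each group in turn. Spall [1] calls this the seesaw process and stresses a practical reason for using it. Trusted software for the original parameters can be left intact, a second module can be written for the new parameters, and a small master program can connect the two. He gives conditions for convergence and raises the problem of a formal theory of the rate. He also observes that checking his descent conditions requires loss evaluations that standard implementations do not otherwise need.

These observations lead to a basic question. The plain seesaw needs $O(\kappa)$ module calls to gain a fixed factor in accuracy, where $\kappa$ is the condition number. A master program, however, can do much more than relay outputs. It can store them, fit models to them, and try inputs of its own choosing. When the number $d$ of parameters is modest, can it remove the effect of ill-conditioning, as cutting-plane methods do for gradient information?

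There are reasons to expect so. For a quadratic loss the modules are affine maps, which $O(d)$ calls identify completely. For a scalar subvector, bisection needs $O(\log\kappa)$ calls. For a general smooth, strongly convex loss, each module call moves downhill.

We show that the answer is negative. Without loss evaluations, no master program has a complexity polynomial in $d$ and $\log\kappa$. Even for fixed $d$, the power of $\log\kappa$ must be at least $d-1$. Once $d$ exceeds a constant times $\log^4\kappa$, the complexity is linear in $\kappa$ up to logarithms. Exact loss evaluations restore polynomial complexity, so they can be worth an exponential factor.

## 2 Background and Related Literature

Rates for the plain seesaw on convex losses are given by Beck [2] and studied by performance estimation in Kamri et al. [3]. For quadratic losses, over-relaxation gives faster rates (Young [4]; Peng and Yin [5]). Accelerated alternating methods for general convex losses are also known (Diakonikolas and Orecchia [6]; Guminov et al. [7]), but they use gradients. Methods that use only the outputs of the modules include over-relaxation, Anderson acceleration [8], and the basic SQUAREM schemes [9]. Our lower bounds apply to all such methods. They do not apply to variants that safeguard their extrapolations by evaluating the loss.

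The usual lower bounds for smooth convex minimization and fixed-point acceleration use a dimension that grows at least linearly with the number of calls (Nemirovski and Yudin [10]; Park and Ryu [11]; Jia et al. [12]). They therefore leave room for methods whose cost is polynomial in the dimension. Such methods exist for contractions in the Euclidean norm (Huang et al. [13]). Polynomially many queries also suffice in the $\ell_\infty$ and $\ell_p$ norms (Chen et al. [14]; Haslebacher et al. [15]).

In the other direction, Hirsch et al. [16] prove an exponential bound for general Brouwer fixed points. Etessami et al. [17] prove a squared-logarithmic bound for monotone maps of a planar grid, by forcing one binary search inside another. Neither result involves a convex loss. Vasin and Gasnikov [18] show that a fixed relative error in the gradient rules out the optimal accelerated rate. We know of no earlier superpolynomial lower bound, in $d$ and $\log\kappa$, for minimizing a strongly convex loss from its block minimizers.

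Several of our tools are borrowed. Convex interpolation, which we take from Azagra et al. [19] (see Taylor et al. [20] for finite sets), is an established source of hard examples; Bolte and Pauwels [21] use a different interpolation theorem for this purpose. The nesting of searches in Sect. 3.3 is in the spirit of [17], and the staggered cube grids used there are a standard device of dimension theory. Section 3.4 combines the binary-tree representation of prefix sums (Dwork et al. [22]) with the technique of hiding a chain of random directions (e.g., Woodworth and Srebro [23]).

Let us now fix notation. We write $\theta=(\theta^{(1)},\theta^{(2)})=(x,y)$ with $x,y\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean, and $c,C,C_0,C_1$ denote positive absolute constants; $c$ and $C$ may change between occurrences. Let $\mathcal L(d,\kappa)$ be the set of losses $L:\mathbb R^d\times\mathbb R^d\to\mathbb R$ that are $\mu$-strongly convex and have a $\Lambda$-Lipschitz gradient, for some $\mu,\Lambda$ with $\Lambda/\mu\le\kappa$. The minimum value is $L^*$. The two modules are

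$$X(y)=\arg\min_x L(x,y),\qquad Y(x)=\arg\min_y L(x,y).$$

We use the following extension theorem [19, Theorem 2.4]. Let values $f(z)$ and vectors $g(z)$ be given on an arbitrary subset of a Euclidean space, and suppose that

$$f(z')-f(z)-\langle g(z),z'-z\rangle\ \ge\ \frac{\|g(z')-g(z)\|^2}{2\ell}\tag{1}$$

for all $z,z'$ in the subset. Then some convex function on the whole space has an $\ell$-Lipschitz gradient and takes these values and gradients.

## 3 Master Programs and Complexity Analysis

### 3.1 Master Programs

We start from a point at which the first subvector has already been fitted. A master program with budget $N$ has the following form.

**Step 0:** Receive $d$, $\kappa$ and $\hat\theta_0=(X(0),0)$, and draw any random numbers that will be needed.

**Step 1a:** Using everything seen so far, choose a module and an arbitrary input in $\mathbb R^d$.

**Step 1b:** Record the exact output of that module.

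**Step 2:** Return to Step 1a until $N$ calls have been made. Then report any point $\hat\theta=(\hat x,\hat y)$.

The choices may follow any measurable rules. There is no limit on memory or computation, and no requirement of descent. Let $\mathcal N(d,\kappa)$ be the least $N$ for which some master program satisfies

$$E\big[L(\hat\theta)-L^*\big]\le\tfrac14\big[L(\hat\theta_0)-L^*\big]\quad\text{for all }L\in\mathcal L(d,\kappa).\tag{2}$$

The function $\mathcal N$ is nondecreasing in $\kappa$. It is also nondecreasing in $d$, because one can append decoupled quadratic coordinates.

In the plain seesaw, the gradient before each call lies in the block about to be updated. The call therefore lowers $L$ by at least $\|\nabla L\|^2/(2\Lambda)\ge(L-L^*)/\kappa$. Hence

$$\mathcal N(d,\kappa)\le\lceil\kappa\log4\rceil.\tag{3}$$

Theorem 3.1 below constructs losses with prescribed modules. Theorem 3.2 is the main lower bound. Theorem 3.3 shows that (3) is nearly sharp in polylogarithmic dimension.

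### 3.2 Maps That Arise as Modules

**Theorem 3.1** *Suppose that $F:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient, and that $T:\mathbb R^d\to\mathbb R^d$ is $K$-Lipschitz with $K\ge1$. Suppose that, for every $y$,*

$$F(y)-F(Ty)\ge\frac\alpha4\|y-Ty\|^2+\frac{\|\nabla F(y)\|^2+\|\nabla F(Ty)\|^2}{4\beta}.\tag{4}$$

*Then there is an $L\in\mathcal L(d,200K^2\beta/\alpha)$ such that $X=Y=T$ and $\min_xL(x,y)=F(y)$.*

**Remark 3.1** The map $T$ need not be a gradient map or a Euclidean contraction. It may leave a coordinate unchanged even when the corresponding partial derivative of $F$ is large. This freedom drives Theorem 3.2.

*Proof* Let $D(y',y)=F(y')-F(y)-\langle\nabla F(y),y'-y\rangle$. Averaging the standard lower bounds from strong convexity and from smoothness gives

$$D(y',y)\ge\frac\alpha4\|y'-y\|^2+\frac{\|\nabla F(y')-\nabla F(y)\|^2}{4\beta}.\tag{5}$$

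At each point $(Ty,y)$, prescribe the value $F(y)$ and the gradient $(0,\nabla F(y))$. At each point $(x,Tx)$, prescribe the value $F(x)$ and the gradient $(\nabla F(x),0)$. For two such points, let $B$ be the left side of (1), and let $\Delta z$ and $\Delta g$ be the differences of the points and of the gradients. We claim that

$$B\ge\mu\|\Delta z\|^2+\|\Delta g\|^2/\ell,\qquad \mu=\frac{\alpha}{24K^2},\quad \ell=8\beta.\tag{6}$$

For two points of the first type, $B=D(y',y)$ and $\|\Delta z\|^2\le2K^2\|y'-y\|^2$, so (5) gives (6). The second type is symmetric.

For $z=(Ty,y)$ and $z'=(x,Tx)$, we have

$$B=F(x)-F(y)-\langle\nabla F(y),Tx-y\rangle=[F(x)-F(Tx)]+D(Tx,y).$$

Passing through $Tx$ and $T(Tx)$ gives $\|x-Ty\|\le2K\|x-Tx\|+K\|Tx-y\|$. Thus

$$\|\Delta z\|^2\le6K^2\big(\|x-Tx\|^2+\|Tx-y\|^2\big).$$

Also,

$$\|\Delta g\|^2\le\|\nabla F(x)\|^2+2\|\nabla F(Tx)\|^2+2\|\nabla F(Tx)-\nabla F(y)\|^2.$$

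Now (4) and (5) give (6). The opposite order follows by exchanging the blocks. Applying (6) in both orders with $\Delta z=0$ shows that the prescriptions agree at any point of both types.

Subtract the values and gradients of $\mu\|z\|^2/2$ from the data. Because $\ell\ge2\mu$,

$$B-\frac\mu2\|\Delta z\|^2\ge\frac\mu2\|\Delta z\|^2+\frac{\|\Delta g\|^2}{\ell}\ge\frac{\|\Delta g-\mu\Delta z\|^2}{2\ell}.$$

The new data thus satisfy (1). Extend them, and add back $\mu\|z\|^2/2$ to obtain $L$. Its condition number is at most $(\ell+\mu)/\mu\le200K^2\beta/\alpha$. Its $x$-gradient vanishes at $(Ty,y)$, and its $y$-gradient vanishes at $(x,Tx)$. Strong convexity gives the remaining assertions. □

For these losses,

$$L^*=\min F,\qquad L(\hat\theta_0)=F(0),\qquad L(\hat\theta)\ge F(\hat y).\tag{7}$$

Each call to either module is one evaluation of $T$, which we call a *query*. We count the input $0$ that produced $\hat\theta_0$ as the first query.

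### 3.3 Exponential Dependence on the Dimension

**Theorem 3.2** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $\kappa\ge d^{Cd}$,*

$$\mathcal N(d,\kappa)\ge\Big(\frac{c\log\kappa}{d}\Big)^{d-1}\ge2^{d-1}.$$

**Remark 3.2** In the construction, each coordinate has a target value that is a random function of the preceding coordinates. The map $T$ gives no information on the target of coordinate $k$ until all later coordinates are near their targets. It then gives only a sign, unless coordinate $k$ is also near its target. A search in coordinate $k$ changes all later targets, so the later searches must be repeated.

*Proof* Fix an integer $\nu\ge40$, and put

$$b=C_0d^48^\nu,\qquad\eta=1/b,\qquad w_k=b^{-4k},$$

where $C_0$ is sufficiently large.

*Part 1: The targets and the function $F$.* Choose a 1-periodic $C^2$ function $\psi:\mathbb R\to[0,1]$ that vanishes near the integers and equals 1 at distance at least $1/(2d)$ from them. We may take $|\psi'|\le Cd$ and $|\psi''|\le Cd^2$.

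For $2\le k\le d$, consider $d$ grids in $\mathbb R^{k-1}$. Grid $i\in\{0,\dots,d-1\}$ consists of the open unit cubes with vertices in $\mathbb Z^{k-1}+(i/d)(1,\dots,1)$. For a cell $Q$ of grid $i$, put $\psi_Q(z)=\prod_j\psi(z_j-i/d)$ on $Q$, and $\psi_Q=0$ elsewhere. A coordinate $z_j$ is at distance less than $1/(2d)$ from $\mathbb Z+i/d$ for at most one $i$. Since there are fewer than $d$ coordinates,

$$\text{every }z\text{ lies in a cell }Q\text{ with }\psi_Q(z)=1.\tag{8}$$

Let the coefficients $\omega_{k,Q}$ be independent and uniform on $[-1,1]$. Define

$$\varphi_k=\frac1d\sum_Q\omega_{k,Q}\psi_Q,\qquad \pi_ky=(b^{k-j}y_j)_{j<k},\qquad t_k(y)=\varphi_k(\pi_ky).$$

We use the formula for $\pi_k$ also when $k=d+1$. Let $t_1=\varphi_1$ be an independent uniform random sign. For every realization, $|\varphi_k|\le1$, the first partial derivatives of $\varphi_k$ are at most $C_1d$ in absolute value, and the second are at most $C_1d^2$.

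Fix an odd $C^2$ function $\chi$ with $\chi(t)=t$ on $[-2,2]$, $0\le\chi'\le1$, $|\chi''|\le1/2$ and $|\chi|\le5$. Set

$$F(y)=\sum_{k=1}^dw_k\Big[\tfrac12y_k^2-\chi(y_k)\,t_k(y)\Big].$$

Let $W=\operatorname{diag}(w_k)$. The matrix $W^{-1/2}\nabla^2F\,W^{-1/2}$ is the sum of a symmetric remainder and the diagonal matrix with entries $1-\chi''(y_k)t_k\in[1/2,3/2]$. The $k$th term of $F$ contributes to the remainder as follows:

- at most $C_1d\,b^{-(k-j)}$ in positions $(j,k)$ and $(k,j)$, for $j<k$;
- at most $5C_1d^2b^{-(k-j)-(k-l)}$ in position $(j,l)$, for $j,l<k$.

Every absolute row sum of the remainder is therefore at most $Cd^2/b\le1/4$. Hence

$$W/4\preceq\nabla^2F\preceq2W.\tag{9}$$

The scaled partial derivatives are

$$\rho_k:=\frac{\partial_kF}{w_k}=y_k-\chi'(y_k)t_k-\sum_{l>k}b^{-4(l-k)}\chi(y_l)\,\partial_kt_l.$$

The last sum is at most $Cd\,b^{-3}\le\eta$ in absolute value. Note that $\rho_k$ involves only the fields $\varphi_l$ with $l\ge k$. If $|y_k|>2$, then $\rho_k$ has the sign of $y_k$ and $|\rho_k|\ge|y_k|-1-\eta$. If $|y_k|\le2$, then $|\rho_k-(y_k-t_k)|\le\eta$. In both cases,

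$$|y_k-t_k|>3\eta\quad\Longrightarrow\quad|\rho_k|>2\eta\ \text{ and }\ \operatorname{sign}\rho_k=\operatorname{sign}(y_k-t_k).\tag{10}$$

*Part 2: The map $T$.* Let $[t]_a$ be the projection of $t$ onto $[-a,a]$. Put $\gamma_d=1$ and, for $k<d$,

$$\gamma_k=\min\Big\{1,\Big(2-\max_{l>k}|\rho_l|/\eta\Big)_+\Big\}.$$

Define $Ty=y-s$, where

$$s_k=\tfrac12\big(\gamma_k[\rho_k]_\eta+y_k-[y_k]_2\big).$$

By the preceding bounds, the two contributions to $s_k$ are zero or have the sign of $\rho_k$, and $|s_k|\le|\rho_k|/2$. Thus (9) gives

$$F(y)-F(Ty)\ge\sum_kw_k(\rho_ks_k-s_k^2)\ge b^{-4d}\|s\|^2.\tag{11}$$

We claim that $\|\rho\|_\infty\le10b\|s\|_\infty$. If all $|\rho_k|\le\eta$, then all $|y_k|\le2$ and all $\gamma_k=1$, so $s=\rho/2$. Otherwise, the last index with $|\rho_k|>\eta$ has $\gamma_k=1$ and $|s_k|\ge\eta/2$. The claim then follows from $|\rho_j|\le|y_j|+2\le2|s_j|+4$, which holds for every $j$.

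By (9), $\nabla F$ is 1-Lipschitz. Hence both $\|\nabla F(y)\|$ and $\|\nabla F(Ty)\|$ are at most $11b\sqrt d\,\|s\|\le b^2\|s\|$. With (11), this proves (4) for

$$\alpha=b^{-4d}/4,\qquad\beta=b^{4d+4}.$$

The map $\rho$ is $b^{4d}$-Lipschitz, so each $\gamma_k[\rho_k]_\eta$ is $2b^{4d}$-Lipschitz, and we may take $K=b^{4d+1}$. Theorem 3.1 now gives, for every realization, a loss with condition number at most

$$800\,b^{16d+6}\le b^{20d}.\tag{12}$$

*Part 3: The cost of one level.* Fix a master program. Say that a query $y$ *passes* level $k$ if $|y_k-t_k(y)|\le3\eta$. Say that it *reaches* level $k$ if it passes all levels $l>k$. By (10) and the definition of $T$, the dependence of $Ty$ on $\varphi_k$ is as follows.

- (a) If $y$ does not reach level $k$, then $\gamma_j=0$ for all $j\le k$, and $Ty$ does not depend on $\varphi_k$.
- (b) If $y$ reaches level $k$ but does not pass it, then $Ty$ depends on $\varphi_k$ only through the sign of $y_k-t_k$.
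- (c) For $k\ge2$, the dependence is in all cases only through the coefficients of the cells containing $\pi_ky$.

All distances in this part are in the $\ell_\infty$ norm. For $2\le k\le d+1$, let $n_k$ be the largest size of a set of queries that pass levels $k,\dots,d$ and whose points $\pi_ky$ are pairwise more than $4\nu$ apart. Clearly $n_{d+1}\le N+1$. We prove that

$$E\,n_k\le\frac2\nu\,E\,n_{k+1},\qquad2\le k\le d.\tag{13}$$

Fix $k$, and condition on the program's random numbers and on all fields other than $\varphi_k$. Put $\delta=4\nu/b\le1$. Take the queries that reach level $k$ in order of time. Call one a *leader* if its point $(\pi_ky,y_k)$ is more than $\delta$ from those of all earlier leaders. Since $\pi_{k+1}y=b(\pi_ky,y_k)$, there are at most $n_{k+1}$ leaders.

Each query that reaches level $k$ is within $\delta$, in this sense, of a leader that occurs no later; call the first such leader *its* leader. Their values of $y_k-t_k$ differ by at most $(1+C_1d^2)\delta$. Put

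$$\zeta=3\eta+(1+C_1d^2)\delta,$$

and call a leader a *hit* if $|y_k-t_k|\le\zeta$.

Suppose that an observer receives the following information at each leader. For a leader that is not a hit, the observer receives the sign of $y_k-t_k$. For a hit, the observer receives the coefficients of all cells within distance 1 of $\pi_ky$; we say that these cells are *opened*. By (a)–(c), this information determines every answer, and hence the whole run. Indeed, if the leader of a query is not a hit, the query fails level $k$ with the same sign as its leader. If the leader is a hit, all cells relevant to the query have been opened.

A leader *visits* a cell $Q$ if $\pi_ky\in Q$. Call $Q$ *lucky* if one of its first $\nu$ visitors is a hit with $\psi_Q(\pi_ky)=1$, and no earlier hit has opened $Q$.

Fix $Q$ and all coefficients except $\omega_{k,Q}$. The run is independent of $\omega_{k,Q}$ until $Q$ is first visited or opened. If $Q$ is never visited, or is opened before its first visit, it is not lucky. Otherwise $Q$ is visited for every value of $\omega_{k,Q}$. While $Q$ remains unopened, the run depends on $\omega_{k,Q}$ only through the signs received at its visitors. There are thus fewer than $2^\nu$ possibilities for the visitor that could make $Q$ lucky.

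At each such point with $\psi_Q=1$, the coefficient of $\omega_{k,Q}$ in $t_k$ is $1/d$. The point is therefore a hit with probability at most $d\zeta$. It follows that

$$P(Q\text{ is lucky})\le2^\nu d\zeta\,P(Q\text{ is visited}).$$

Each leader visits at most $d$ cells, and $\zeta\le Cd^2\nu/b$. Summing over $Q$ and using the choice of $b$ gives

$$E(\text{number of lucky cells})\le2^\nu d^2\zeta\,E\,n_{k+1}\le\frac1\nu E\,n_{k+1}.\tag{14}$$

Now let $y$ pass levels $k,\dots,d$. Its leader is a hit. For any hit, take a cell $Q$ as in (8). One of the following must hold:

- $Q$ is lucky;
- $Q$ has at least $\nu$ visitors;
- $Q$ was opened by a strictly earlier hit, whose $\pi_k$-point is within distance 2.

In the third case, repeat the argument with the earlier hit. Stop when one of the first two cases occurs or when $\nu$ distinct hits have been found. We conclude that the closed ball of radius $2\nu$ about $\pi_ky$ contains either a lucky cell or the $\pi_k$-points of $\nu$ leaders.

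These balls are disjoint for the queries counted by $n_k$. Hence $n_k$ is at most $n_{k+1}/\nu$ plus the number of lucky cells. With (14), this proves (13).

*Part 4: Conclusion.* Suppose that $N+1\le(\nu/2)^{d-1}/10$. By (13), $P(n_2\ge1)\le1/10$. When $n_2=0$, no query reaches level 1. By (a) and induction over the queries, the event $\{n_2=0\}$ and the output on this event are unchanged when $t_1$ is replaced by $-t_1$. Therefore,

$$P(\hat y_1t_1\le0)\ge0.45.$$

If $\hat y_1t_1\le0$, the first term of $F(\hat y)$ is nonnegative. The $k$th term is always at least $-w_k/2$, so $F(\hat y)\ge-w_1b^{-4}$. Moreover, $F(0)=0$ and $\min F\le F(t_1,0,\dots,0)=-w_1/2$. By (7),

$$\frac{L(\hat\theta)-L^*}{L(\hat\theta_0)-L^*}\ge1-2b^{-4}\ge0.9.$$

The expectation of this ratio thus exceeds $0.4$, and some realization of the fields violates (2). From (12),

$$\mathcal N(d,b^{20d})>\frac{(\nu/2)^{d-1}}{10}-1\ge(\nu/40)^{d-1}.$$

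Finally, choose the largest integer $\nu$ with $(C_0d^48^\nu)^{20d}\le\kappa$. If $\kappa\ge d^{Cd}$ with $C$ large enough, then $\nu\ge40$ and $\nu/40\ge c\log\kappa/d\ge2$. □

### 3.4 Nearly Linear Dependence on the Condition Number

The next result shows that a dimension polylogarithmic in $\kappa$ already prevents any power saving over the plain seesaw.

**Theorem 3.3** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge C$ and $d\ge C\log^4\kappa$,*

$$\frac{c\kappa}{\log^5\kappa}\le\mathcal N(d,\kappa)\le\lceil\kappa\log4\rceil.$$

**Remark 3.3** The map $T$ will advance by one step along a random path of $n$ steps. The steps cannot be mutually orthogonal in dimension $O(\log^4n)$. They are instead built from a binary tree, so that at each time all future steps correlate with one direction that has not yet been revealed.

*Proof* The upper bound is (3). For the lower bound, let $n=2^h$, $H=h+1$, and $d\ge CH^4$.

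*Part 1: The path.* For each dyadic interval $I\subseteq\{1,\dots,n\}$, let $\xi_I$ be an independent centered Gaussian vector in $\mathbb R^d$ with covariance $1/d$ times the identity. For $0\le j\le n$, let $\mathcal D_j$ be the partition of $\{j+1,\dots,n\}$ into maximal dyadic intervals. It has at most $H$ members. Define

$$a_i=\sum_{I\ni i}\xi_I,\qquad u_j=\sum_{I\in\mathcal D_j}\xi_I,\qquad q_j=\frac1n\sum_{i\le j}a_i.$$

Extend $q_t$ to real $t\in[0,n]$ by linear interpolation. With probability at least $0.95$, both of the following hold.

- (G1) For each $i$ and $j$, the matrices with columns $(\xi_I)_{I\ni i}$ and $(\xi_I)_{I\in\mathcal D_j}$ have spectral norm at most 2.
- (G2) For all $i$ and $j$, $|\langle u_j,a_i\rangle-\mathbf 1_{\{i>j\}}|\le1/10$.

Indeed, each matrix in (G1) has at most $H\le d/4$ columns. By the standard Gaussian norm bound [24], it fails with probability at most $e^{-d/8}$.

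For (G2), the sums $u_j$ and $a_i$ have one common term $\xi$ when $i>j$, and none otherwise. In the first case,

$$\langle u_j,a_i\rangle=\|\xi\|^2+\langle\xi,a_i-\xi\rangle+\langle u_j-\xi,a_i\rangle.$$

Each cross term is an inner product of independent Gaussian vectors with covariance at most $H/d$ times the identity. So is $\langle u_j,a_i\rangle$ itself in the second case. Gaussian and chi-square tail bounds give a failure probability at most $Ce^{-cd/H^2}$ for each pair. A union bound completes the check.

Under (G1), $\|a_i\|,\|u_j\|\le2\sqrt H$, and

$$\|q_t-q_{t'}\|\le2\sqrt H\,|t-t'|/n.\tag{15}$$

*Part 2: The function and the map.* Assume (G1) and (G2). Put

$$\lambda=\frac1{4\sqrt H},\qquad\tau=\frac{\lambda}{4H},\qquad G=5\sqrt H,\qquad\alpha=\frac1{144H^2},$$

and define

$$\Phi(y)=\max_{0\le j\le n}\Big\{-\frac jn-2\langle u_j,y-q_j\rangle+\lambda\|y-q_j\|\Big\}.$$

This function is convex and $G$-Lipschitz. By (G2) and (15), its $j$th piece at $q_t$ is at most $-j/n-1.3(t-j)/n$ when $t\ge j$. It is at most $-j/n+0.7(j-t)/n$ when $t\le j$. Hence

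$$\Phi(q_t)\le-t/n.\tag{16}$$

The piece $j=n$ is at least $-1$, so $q_n$ minimizes $\Phi$, with value $-1$. Let

$$\tilde\Phi(y)=\min_z\Big\{\Phi(z)+\frac{nG^2}{2}\|y-z\|^2\Big\},\qquad F(y)=\tilde\Phi(y)+\frac\alpha2\|y-q_n\|^2.$$

The Moreau envelope $\tilde\Phi$ is convex, has an $nG^2$-Lipschitz gradient of norm at most $G$, and satisfies $\Phi-1/(2n)\le\tilde\Phi\le\Phi$. The minimum of $F$ is $-1$, attained at $q_n$. Define

$$\sigma(y)=\min_{0\le j\le n}\Big\{j+2n\sum_{I\in\mathcal D_j}\big(\langle\xi_I,y-q_j\rangle-\tau\|y-q_j\|\big)_+\Big\},\qquad Ty=q_{\min\{\sigma(y)+1,\,n\}}.\tag{17}$$

By (G1), $\sigma/n$ is Lipschitz with constant $2(2\sqrt H+H\tau)\le5\sqrt H$. Thus $T$ is Lipschitz with constant $K=10H$.

We verify (4) with $\beta=12nG^2$. If $\sigma(y)+1\ge n$, then $Ty$ is the minimizer of $F$, and (4) follows from (5).

Otherwise, let $j$ attain the minimum in (17), and put $v=y-q_j$. Then

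$$2\langle u_j,v\rangle-\frac\lambda2\|v\|\le\frac{\sigma(y)-j}n\le4\sqrt H\,\|v\|.$$

The left inequality, together with (15) and the right inequality, gives

$$\Phi(y)\ge-\frac{\sigma(y)}n+\frac\lambda2\|v\|,\qquad\|y-Ty\|\le9H\|v\|+\frac{2\sqrt H}n.\tag{18}$$

Use (16), (18), and $\|Ty-q_n\|\le2\sqrt H$. We obtain

$$\begin{aligned}F(y)-F(Ty)&\ge\frac\lambda2\|v\|+\frac1{2n}+\frac\alpha2\|y-Ty\|^2-2\alpha\sqrt H\,\|y-Ty\|\\&\ge\frac1{4n}+\frac\alpha2\|y-Ty\|^2,\end{aligned}$$

because $18\alpha H^{3/2}=\lambda/2$ and $4\alpha H\le1/4$. Also, $\|\nabla F(Ty)\|\le2G$ and $\|\nabla F(y)\|\le2G+\alpha\|y-Ty\|$. The gradient term in (4) is therefore at most $1/(4n)+(\alpha/4)\|y-Ty\|^2$.

This proves (4). Theorem 3.1 gives a loss with condition number at most $CnH^5$.

*Part 3: The speed of discovery.* Formula (17) defines $T$ for every realization of the $\xi_I$, so we do not condition on (G1) or (G2) here. Suppose that $N+2\le n/2$, and treat the output $\hat y$ as query number $N+2$.

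Define $\sigma_t$ as in (17), but using only indices $j\le t-1$ and intervals with $\min I\le t-1$. The choice $j=t-1$ shows that $\sigma_t\le t-1$. Consider an auxiliary run in which query number $t$, denoted $y^t$, receives the answer $q_{\sigma_t(y^t)+1}$. That answer involves only the $\xi_I$ with $\min I\le t$.

By induction, $y^t$ is independent of all $\xi_I$ with $\min I\ge t$. For such an $I$ and for $j\le t-1$, the vector $\xi_I$ is independent of $y^t-q_j$. Hence

$$P\big(\langle\xi_I,y^t-q_j\rangle>\tau\|y^t-q_j\|\big)\le e^{-d\tau^2/2}=e^{-d/(512H^3)}.$$

At most $n^2H$ triples $(t,j,I)$ with $I\in\mathcal D_j$ are involved. Since $d\ge CH^4$, with probability at least $0.95$ none of these events occurs. In that case the omitted summands vanish, and the omitted indices $j\ge t$ cannot attain the minimum. Thus $\sigma(y^t)=\sigma_t(y^t)$ for every $t$, and the true run coincides with the auxiliary run.

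Consequently, with probability at least $0.9$, conditions (G1) and (G2) hold and $\sigma(\hat y)\le N+1$. By (18), we then have $F(\hat y)\ge-(N+2)/n\ge-1/2$. By (15) and (16), $F(0)\le2\alpha H\le1/72$. By (7), at least the fraction $0.49$ of the initial gap remains.

Some realization satisfying (G1) and (G2) therefore violates (2). Taking the largest $n=2^h$ with $CnH^5\le\kappa$ proves the theorem. □

## 4 The Value of Loss Evaluations

Suppose now that the master program can also evaluate $L$ exactly. The resulting upper bound is a standard application of cutting planes; see Protasov [25] for a more general result that uses function values. We include the short argument to make the comparison precise.

**Proposition 4.1** *Let $\kappa\ge2$ and $0<\varepsilon<1$. With exact loss evaluations, a deterministic master program reduces the initial gap by the factor $\varepsilon$, for every $L\in\mathcal L(d,\kappa)$, using $O(d^2\log(\kappa/\varepsilon))$ module calls and evaluations.*

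*Proof* The function $F(y)=L(X(y),y)$ is $\mu$-strongly convex with $\Lambda$-Lipschitz gradient. One call and one evaluation give one value of $F$. Let $y^*$ be its minimizer, $g=\nabla F(0)$, and $R=\kappa\|Y(X(0))\|$. If $R=0$, the starting point is optimal. Otherwise, from $\|g\|/\Lambda\le R/\kappa\le\|g\|/\mu$ we get

$$\|y^*\|\le R,\qquad F(0)-F(y^*)\ge\frac{\|g\|^2}{2\Lambda}\ge\frac{\Lambda R^2}{2\kappa^4}.$$

Run the center-of-gravity method on the ball $S$ of radius $R$ about 0. Use forward differences with increment $r=\varepsilon R/(4\kappa^4\sqrt d)$, so that the gradient error is at most $\Lambda r\sqrt d/2$. Each cut removes at least the fraction $1/e$ of the remaining volume [26].

Put $a^2=\varepsilon/(8\kappa^4)$. After $O(d\log(1/a))$ cuts, some point $z\in y^*+a(S-y^*)$ has been removed by a cut made at a center $y$. For that center,

$$F(y)\le F(z)+\Lambda Rr\sqrt d\le F(y^*)+2\Lambda a^2R^2+\Lambda Rr\sqrt d=F(y^*)+\frac{\varepsilon\Lambda R^2}{2\kappa^4}.$$

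If an approximate gradient is zero, the same bound holds with $z=y^*$, and we stop. Return $(X(y),y)$ for the center with the smallest value. □

**Corollary 4.1** *Let $d\ge2$ and $\kappa=d^{Cd}$, with $C$ as in Theorem 3.2. Requirement (2) can be met with $O(d^3\log d)$ calls and exact loss evaluations. Without loss evaluations, it needs at least $2^{d-1}$ calls. Moreover, no bound of the form $\mathcal N(d,\kappa)\le A(d)(\log\kappa)^m$ holds for all $d$ and $\kappa\ge2$, whatever the function $A$ and the fixed exponent $m$.*

*Proof* The first two assertions follow from Proposition 4.1 and Theorem 3.2. For the last, fix $d>m+1$ and let $\kappa\to\infty$ in Theorem 3.2. □

## 5 Concluding Remarks

We have shown that exact block minimizers, by themselves, are an exponentially weak source of information about a smooth, strongly convex loss. For the software extension envisaged in [1], this has a concrete consequence. A routine that evaluates the joint loss exactly can reduce the worst-case number of module calls from exponential to polynomial in $d$ and $\log\kappa$. No extrapolation rule can substitute for it. The lower bounds also apply to two-player games with a common strongly convex cost, when only best responses can be observed.

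The results are worst-case statements for a fixed partition. The hard losses have Lipschitz gradients, but we do not claim that they are twice differentiable or that they arise as state-space likelihoods. The bounds are consistent with fast local convergence of extrapolation methods on smoother losses.

Several questions remain open. For fixed $d\ge2$, our bounds place $\mathcal N(d,\kappa)$ between constant multiples of $(\log\kappa)^{d-1}$ and $\kappa$, and we do not know whether a polylogarithmic upper bound holds. The powers of the logarithms in Theorem 3.3 have not been optimized. Finally, it would be of interest to know whether the exponential bound persists when the master program may change the partition between calls, since the present constructions do not cover that case.
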